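# Adaptive Confidence Balls from Estimating Equations: Solid Models, Unknown Design and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct honest adaptive confidence balls from an estimating function, without a likelihood. The estimating function must have bounded second moments, and its mean must be strongly monotone and Lipschitz about the true parameter, with known constants. The model may be any totally bounded subset of $\ell_2$ that is solid, that is, closed under reducing the absolute values of coordinates. Around any estimator in the model computed from independent data, the radius is at most a constant multiple of the actual error plus the Gaussian detection radius of the model. For uniformly bounded solid classes of regression functions this order is optimal. It is attained under heteroscedastic errors with bounded conditional variance and an unknown design density that is bounded above and below, with no smoothness. Solidity cannot be replaced by convexity and symmetry: for some such models, honest balls shrink polynomially when the design is known and do not shrink when it is unknown. The construction uses a minimax theorem and is not claimed to be computationally efficient.

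*Key words and phrases:* Adaptability, confidence region, estimating function, nonparametric regression, U-statistic, unknown design.

## 1. Introduction

A confidence region for a function should be honest over a large model and small on the simpler parts of that model. Li (1989) showed that these aims conflict. Robins and van der Vaart (2006) stated the two obstructions in general form. On a submodel, an honest region cannot be smaller than the error of estimation there. Nor can it be smaller than the distance at which a point of the submodel can be tested against the whole model. They attained these bounds on ellipsoids by estimating the loss of a preliminary estimator with a U-statistic. Related results are due to Baraud (2004) for Gaussian means, Cai and Low (2006) for Besov bodies with $p\ge2$, and Nickl and van de Geer (2013) for sparse regression.

Zhu, Lin and Chen (2010) sought to join this theory with empirical likelihood, a method that needs only an unbiased estimating function. The models they name are ellipsoids, anisotropic classes and Besov bodies. Their construction uses a known design distribution, bounded responses and the first $N$ coefficients, with $N$ of smaller order than $n^{1/3}$. They remark, without proof, that an unknown design does no harm. Robins and van der Vaart (2006, Example 1.5) expected it to enlarge the radius. For smoothness classes in binary regression, Mukherjee and Sen (2018) allowed a smooth unknown design density, and Aronow and Lopatto (2026) needed only upper and lower bounds on it.

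This leaves a general question. Can an estimating function, with unknown distribution and unknown Jacobian, support all the adaptation that a Gaussian likelihood permits?

We show that it can for every totally bounded solid model, under the monotonicity and second moment conditions (C1) and (C2) below. Solid models include those named above, as well as sparse, group-sparse and tree-structured classes and their unions. They need not be convex. Theorem 3.1 gives a finite-sample honest ball whose radius is bounded by a constant multiple of
$$\|\hat\theta-\theta\|+\rho_n,$$
where $\rho_n$ is the detection radius of the model in Gaussian white noise. Theorem 3.2 shows that this order is optimal in regression over uniformly bounded solid classes. For these classes, a rough design density that is bounded above and below, and errors with only two moments, cost a constant factor. Proposition 2.1 shows that the same statement is false for convex symmetric classes.

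There are two difficulties. First, an unknown Jacobian moves the mean of the estimating function out of the model. We show that this mean still dominates a large element of the model coordinatewise, and that data-selected coordinates capture the dominated element whatever else the mean contains. Second, this selection rule is highly nonlinear and is designed for independent Gaussian coordinates. We replace the resulting test by a U-statistic of unbounded order, whose error probabilities are controlled by two moments alone.

Several ingredients have precedents. Thresholding before estimating a squared norm is used for particular classes by Cai and Low (2005) and Collier, Comminges and Tsybakov (2017). Gaussian detection over general sets is studied by Jia and Polyanskiy (2025), Abdalla, Paouris and Vershynin (2026), and the preprint arXiv:2612.47594. Higher order U-statistics are central to Robins et al. (2008), and our variance calculation is an instance of the Poisson Fock space isometry (Last and Penrose (2011)). We also use a case of reverse hypercontractivity (Borell (1982), Mossel, Oleszkiewicz and Sen (2013)), which we prove directly.

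Section 2 gives the model and the negative result. Section 3 constructs the region and establishes its adaptability. Section 4 treats the choice of center and the limits of the method. Proofs are in Section 5.

## 2. Model and the Effect of an Unknown Design

Write $\|\cdot\|$ for the $\ell_2$ norm, and regard $\mathbb R^N$ as a subset of $\ell_2$. We say that $\mu$ *dominates* $\xi$ if $|\xi_i|\le|\mu_i|$ for all $i$. A set $\Theta\subset\ell_2$ is *solid* if it contains every vector dominated by one of its elements. Except in Proposition 2.1, we assume that $\Theta\neq\{0\}$ is solid and totally bounded, so that
$$B_N=\sup_{\theta\in\Theta}\Big(\sum_{i>N}\theta_i^2\Big)^{1/2}\to0 .$$

Let $Z_1,\dots,Z_n$ be i.i.d. from an unknown law with parameter $\theta\in\Theta$. We are given a measurable estimating function $\psi(z,t)=(\psi_1(z,t),\psi_2(z,t),\dots)$, and we put $\mu(t)=E\psi(Z,t)$. For known $\kappa\in(0,1]$ and $\sigma>0$, we assume the following for every $t\in\Theta$.

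**(C1)** $\langle\mu(t),\theta-t\rangle\ge\kappa\|\theta-t\|^2$ and $\|\mu(t)\|\le\|\theta-t\|$.

**(C2)** $E\langle v,\psi(Z,t)\rangle^2\le\sigma^2\|v\|^2$ for every finitely supported $v$.

The Lipschitz constant one in (C1) is a normalization of $\psi$. The function $\mu$ is unknown, and the coordinates of $\psi$ may be dependent. The two conditions imply
$$\kappa\|\theta-t\|\le\|\mu(t)\|\le\sigma. \tag{2.1}$$

Our main example is regression. Let $(\phi_i)$ be orthonormal in $L_2(F_0)$ for a reference distribution $F_0$, and put $r_t=\sum_i t_i\phi_i$. Suppose that $|r_t|\le s$ for all $t\in\Theta$. We observe $Z=(X,Y)$, where $X\sim F$ and
$$E(Y\mid X)=r_\theta(X),\qquad E(Y^2\mid X)\le s^2,\qquad A^{-1}\le dF/dF_0\le A. \tag{2.2}$$
The constants $s$ and $A$ are known. Take $\psi_i(Z,t)=A^{-1}\{Y-r_t(X)\}\phi_i(X)$. Then $\mu(t)$ is the coefficient sequence of $A^{-1}(r_\theta-r_t)\,dF/dF_0$. By Bessel's inequality and the bounds in (2.2), conditions (C1) and (C2) hold with $\kappa=A^{-2}$ and $\sigma=2s$.

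We measure the size of the model by Ingster's second moment criterion (Ingster and Suslina (2003)). For $\eta>0$, let $\rho(\eta)$ be the supremum of those $d\ge0$ for which some finitely supported distribution on $\{\xi\in\Theta:\|\xi\|\ge d\}$ satisfies
$$E\exp(\langle\xi,\xi'\rangle/\eta^2)\le2,$$
where $\xi,\xi'$ are independent draws from it. Put $\rho_n=\rho(\sigma/\sqrt n)$. For $c\ge1$ and $\xi\in\Theta$,
$$\rho(\eta)\le\rho(c\eta)\le c\rho(\eta),\qquad \rho(\eta)\ge\min(\|\xi\|,\eta). \tag{2.3}$$
These three inequalities follow, respectively, from Jensen's inequality, from rescaling the distribution, and from a symmetric two-point distribution.

An unknown design can destroy adaptation, even for a convex model.

**Proposition 2.1.** *Fix $0<\alpha\le0.1$. For every $n\ge2$ there are a distribution $F_0$ and a convex symmetric class $\mathcal R$ of functions bounded by one for which the following holds in Model (2.2), with $s=1$, $A=2$ and the $L_2(F_0)$ norm.*

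*(a) If $F=F_0$ is known, then for any estimator $\hat r\in\mathcal R$ independent of the sample there is a statistic $\hat R$ such that, with probability at least $1-\alpha$,*
$$\|\hat r-r\|\le\hat R\le3\|\hat r-r\|+C_\alpha n^{-1/8}.$$

*(b) If $F$ is unknown, then no region with coverage $1-\alpha$ throughout the model has diameter at most $1/2$ with probability $1-\alpha$ under every law with $r=0$.*

Thus a positive result has to use the structure of the model.

## 3. Adaptive Confidence Region

### 3.1. Construction of the confidence region

The first lemma identifies what survives the unknown Jacobian.

**Lemma 3.1.** *Under (C1), for every $t\in\Theta$ the vector $\mu(t)$ dominates some $\xi\in\Theta$ with $\|\xi\|\ge\kappa\|\theta-t\|/4$.*

We therefore need to distinguish short vectors from vectors in
$$\mathcal A_N(d,K)=\{\mu\in\mathbb R^N:\ \|\mu\|\le Kd,\ \mu\text{ dominates some }\xi\in\Theta\text{ with }\|\xi\|\ge d\}.$$
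Neither kind of vector need belong to $\Theta$. We first solve this problem for a Gaussian observation. Write $E_\mu^\eta$ for expectation under $\mathcal N(\mu,\eta^2I_N)$.

**Lemma 3.2.** *There is a universal constant $C_1\ge1$ such that, for all $N\ge1$, $\eta>0$, $K\ge1$ and $d>\rho(\eta)$, some test $\varphi:\mathbb R^N\to[0,1]$ satisfies*
$$\sup_{\|\mu\|\le d/2}E^\eta_\mu\varphi+\sup_{\mu\in\mathcal A_N(d,K)}E^\eta_\mu(1-\varphi)\le C_1K^2\rho(\eta)/d .$$

A supremum over the empty set is read as zero. The bound does not depend on $N$. Most of Section 5 is devoted to this lemma.

The next lemma removes normality. Given a test $\varphi$, let $g(\mu)=E^\eta_\mu\varphi$ be its power function, which is entire. For vectors $W_1,W_2,\dots$ and an independent Poisson variable $\nu$ with mean $\lambda$, define
$$U(\varphi)=\sum_{l=0}^{\nu}\lambda^{-l}\sum_{i_1<\dots<i_l\le\nu}\nabla^lg(0)[W_{i_1},\dots,W_{i_l}]. \tag{3.1}$$

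**Lemma 3.3.** *Let $W_1,W_2,\dots$ be i.i.d. in $\mathbb R^N$ with mean $\mu$ and $EW_1W_1'\preceq\sigma^2I_N$. If $\lambda\eta^2\ge4\sigma^2$, then $EU(\varphi)^2\le E_\mu^\eta\varphi^2$. Consequently,*
$$P\{U(\varphi)>1/2\}\le4E^\eta_\mu\varphi,\qquad P\{U(\varphi)\le1/2\}\le4E_\mu^\eta(1-\varphi).$$

Now let $\hat\theta\in\Theta$ be computed from independent data. The radius is found in three steps.

1. Let $b$ be the smallest odd integer with $b\ge8\log(1/\alpha)$. Form $b$ disjoint blocks of $m=\lfloor n/b\rfloor$ observations. Put $\lambda=m/8$, $\eta=2\sigma/\sqrt\lambda$ and $K=16/\kappa$. Choose $N$ with $B_N\le\rho(\eta)$.
2. Put $d_j=2^{j+6}C_1K^2\rho(\eta)$ for $j\ge0$. For each $j$ with $d_j\le\sigma$, let $\varphi_j$ be the test of Lemma 3.2 with $d=d_j$.
3. In each block, let $W_i$ consist of the first $N$ coordinates of $\psi(Z_i,\hat\theta)$, and draw an independent $\nu$. If $\nu\le m$, the block radius is $K\max[\{d_0\}\cup\{d_j:U(\varphi_j)>1/2\}]$. Otherwise it is $Kd_0$.

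Let $\hat R$ be the median of the block radii, and set
$$\hat C_n=\{t\in\Theta:\|t-\hat\theta\|\le\hat R\}. \tag{3.2}$$

**Theorem 3.1.** *Let $\Theta$ be solid and totally bounded, let $0<\alpha\le1/2$, and let $n\ge8\log(1/\alpha)+2$. Under every law satisfying (C1) and (C2), with probability at least $1-\alpha$ conditionally on $\hat\theta$,*
$$\|\hat\theta-\theta\|\le\hat R\le\frac{32}{\kappa}\|\hat\theta-\theta\|+\frac{C\sqrt{\log(1/\alpha)}}{\kappa^3}\,\rho_n, \tag{3.3}$$
*where $C$ is a universal constant. In particular, $\hat C_n$ is an honest $(1-\alpha)$-confidence region.*

### 3.2. Adaptability properties

No submodel enters the construction of $\hat R$. The region therefore inherits the adaptation of its center on all submodels at once, down to the level $\rho_n$. In regression no method improves on this order.

**Theorem 3.2.** *Consider Model (2.2), with $\Theta$ solid and totally bounded and $|r_t|\le s$ for all $t\in\Theta$. Let $0<\alpha\le0.1$ and $0\in\Theta_1\subset\Theta$.*

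*(a) Suppose that $\|\hat\theta-\theta\|\le\epsilon$ with probability at least $1-\alpha$ whenever $\theta\in\Theta_1$. Then (3.2) is honest throughout the model. For $\theta\in\Theta_1$, with probability at least $1-2\alpha$, its diameter is at most*
$$C_{A,\alpha}\{\epsilon+\rho(s/\sqrt n)\}.$$

*(b) Suppose that a region has coverage $1-\alpha$ throughout the model, and has diameter at most $d$ with probability at least $1-\alpha$ whenever $\theta\in\Theta_1$. Then $d\ge\rho(s/\sqrt n)$. Moreover, any point chosen measurably from the region estimates $\theta\in\Theta_1$ to within $d$ with probability at least $1-2\alpha$. Both conclusions hold even if $F=F_0$ is known.*

To apply these results, note that $\rho(\eta)$ has the order of the minimax radius for testing zero against $\Theta$ in Gaussian noise of level $\eta$, at error level $0.1$. The lower bound is the second moment method. For the upper bound, truncate as in Step 1 and combine the tests of Lemma 3.2 over dyadic $d$. Known detection rates can therefore be inserted in (3.3).

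**Example 3.1.** In Model (2.2), let $F_0$ be uniform on $[0,1]$ and use a basis of bounded, compactly supported wavelets. Let $\Theta$ be a Besov body $B^\beta_{p,q}$ with $p,q\ge1$ and $\beta>1/p$. Put
$$\beta^*=\begin{cases}\beta,&p\ge2,\\ \beta-1/(2p)+1/4,&p<2.\end{cases}$$
The Gaussian detection rate is $n^{-2\beta^*/(4\beta^*+1)}$ (Lepski and Spokoiny (1999), Ingster and Suslina (2003)). With the center of Section 4, the radius on $B^\tau_{p,q}\subset\Theta$ is
$$O_P\big(n^{-\tau/(2\tau+1)}+n^{-2\beta^*/(4\beta^*+1)}\big),$$
simultaneously for $\tau$ in any bounded interval starting at $\beta$. The estimation rate $n^{-\tau/(2\tau+1)}$ is thus attainable by honest regions exactly when $\tau\le2\beta^*$. For $p<2$, the usual trade-off $N^{1/4}n^{-1/2}+B_N$ is polynomially larger than $\rho_n$, because it replaces $\beta^*$ by $\beta-1/p+1/2$.

**Example 3.2.** Let $r_\theta$ be the conditional $u$-quantile of $Y$. Keep the assumptions on $F$ and $r_t$. Suppose that, on $[-s,s]$, the conditional law of $Y$ has a density between $A^{-1}$ and $A$. Then
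$$\psi_i=A^{-2}[u-1\{Y\le r_t(X)\}]\phi_i(X)$$
satisfies (C1) and (C2) with $\kappa=A^{-4}$ and $\sigma=1$. Theorem 3.1 applies without moments of $Y$ and without smoothness of either density.

**Example 3.3.** Let $Y=X'\theta+\varepsilon$ with $X\in\mathbb R^N$, $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le s^2$. Suppose that $E(v'X)^2\ge A^{-1}$ and $E(v'X)^4\le A^2$ for unit vectors $v$, and that $\|t\|\le s$ on $\Theta$. Then $\psi=A^{-1}(Y-X't)X$ satisfies (C1) and (C2) with $\kappa=A^{-2}$ and $\sigma^2=5s^2$. If the elements of $\Theta$ are $k$-sparse, the detection rate of Collier, Comminges and Tsybakov (2017) gives
$$\rho_n^2\le Cs^2n^{-1}k\log(1+\sqrt N/k).$$
The covariance matrix of $X$ is unknown and is never estimated, and $N$ may far exceed $n$.

## 4. Implementation

An adaptive center can be obtained under the same two conditions. The next result applies the selection-by-tests method of Birgé (2006), with median-of-means comparisons.

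**Proposition 4.1.** *Assume (C1) and (C2). Let $\pi$ be a positive probability mass function on a finite set $\mathcal T\subset\Theta$. There is an estimator $\hat\theta\in\mathcal T$ such that, with probability at least $1-\alpha$,*
$$\|\hat\theta-\theta\|\le\frac C\kappa\min_{t\in\mathcal T}\bigg[\|t-\theta\|+\sigma\sqrt{\frac{\log\{2/(\alpha\pi(t))\}}n}\bigg].$$

One half of the sample can be used for this estimator and the other for $\hat R$. In Example 3.1, the body $B^\tau_{p,q}$ has $\epsilon$-entropy $O(\epsilon^{-1/\tau})$ (Birgé and Massart (2000)). Take nets of radius $n^{-\tau/(2\tau+1)}$ for $\tau$ on a grid of mesh $1/\log n$, and let $\pi$ be the equal mixture of the uniform distributions on these nets. This gives the rates stated there.

The method has three limitations. The constants $\kappa$ and $\sigma$ must be supplied. The tests $\varphi_j$ come from a minimax theorem, so we give no efficient algorithm and report no simulations. Finally, (3.2) is a ball intersected with the model, not an empirical likelihood region. Its rate is optimal in the sense of Theorem 3.2, but its constants are not.

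## 5. Proofs

Below, $c$ and $C$ are positive universal constants whose values may change. We write $\xi_J$ for the restriction of $\xi$ to the coordinates in $J$.

**Proof of Lemma 3.1.** Put $\delta=\theta-t$, $\mu=\mu(t)$ and $\zeta_i=\min(|\mu_i|,|\delta_i|)$. By (C1),
$$\kappa\|\delta\|^2\le\sum_i\zeta_i\max(|\mu_i|,|\delta_i|)\le\sqrt2\,\|\zeta\|\,\|\delta\|.$$
Let $J=\{i:|\theta_i|\ge|t_i|\}$. Then $\theta$ dominates $\zeta_J/2$ and $t$ dominates $\zeta_{J^c}/2$. Both vectors thus lie in $\Theta$, and both are dominated by $\mu$. One of them has norm at least $\|\zeta\|/(2\sqrt2)\ge\kappa\|\delta\|/4$. ∎

Lemma 3.2 rests on a statement about random sets. A set $S$ is hidden in a random background, and a small set $V$ is flagged. The conclusion is that independent copies of the unflagged part of $S$ hardly overlap.

**Lemma 5.1.** *Let $\mathcal U$ be a finite, totally ordered set. Let $S$ be a random subset with $E|S|^2\le k^2$, where $k>0$. Let $G,G'$ be uniformly random subsets, with $S,G,G'$ independent. There is a map $V$ from subsets of $\mathcal U$ to subsets of $\mathcal U$ with the following properties.*

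*(a) Whether $u\in V(x)$ depends only on $x\cap\{w:w<u\}$.*

*(b) $E|V(S\cup G)|^{1/2}\le6k$.*

*(c) If $R_1,R_2$ are independent copies of $S\setminus\{V(S\cup G)\cup V(S\cup G')\}$, then $E\,1.01^{|R_1\cap R_2|}\le25$.*

**Proof.** Identify sets with binary vectors. Put $\chi_u(x)=2x_u-1$, and let $E_0$ denote expectation over a uniform $x$.

*Step 1: the flagging rule.* Define, recursively in $u$,
$$\Lambda_u(S,x)=\prod_{w<u,\ w\in S\setminus V(x)}2x_w,\qquad q_u(x)=\frac{E\{1(u\in S)\Lambda_u(S,x)\}}{E\Lambda_u(S,x)},\qquad \Sigma_u=\sum_{w\le u}q_w,$$
with $0/0=0$. Put $u\in V(x)$ if and only if $q_u>k/(k+\Sigma_u)^2$. Property (a) is immediate. By induction on $u$, changing $x$ only on $V(x)$ changes neither $V(x)$ nor any $q_u(x)$.

Let $Q=S\cup G$, $R=S\setminus V(Q)$ and $\tilde Q=R\cup G$. The sets $Q$ and $\tilde Q$ agree outside $V(Q)$, so $V(\tilde Q)=V(Q)$. By the same invariance, $\tilde Q=x$ if and only if $x\supset S\setminus V(x)$ and $G$ agrees with $x$ outside $S\setminus V(x)$. Given $S$, the density of $\tilde Q$ relative to the uniform law is therefore $\prod_{u\in S\setminus V(x)}2x_u$.

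By (a), the conditional density of the coordinates preceding $u$ is $\Lambda_u$. Hence
$$q_u(\tilde Q)=P(u\in S\mid\tilde Q_w,\ w<u).$$
The unconditional density of $\tilde Q$ is $\mathcal L=\prod_u(1+\bar q_u\chi_u)$, where $\bar q_u=q_u1(u\notin V)$. For every $x$,
$$\sum_u\bar q_u^2\le\sum_u\frac{kq_u}{(k+\Sigma_u)^2}\le\int_0^\infty\frac{k\,dz}{(k+z)^2}=1 .$$
The product $\prod_u(1+\bar q_u\chi_u)^2/(1+\bar q_u^2)$ has $E_0$-mean one. It follows that
$$E_0\mathcal L^2\le e. \tag{5.1}$$

Now evaluate all quantities at $\tilde Q$, and put $\Sigma=\sum_uq_u$. Since $\Sigma_u$ depends only on the coordinates preceding $u$,
$$E\Sigma^2\le2E\sum_uq_u\Sigma_u=2E\sum_{u\in S}\Sigma_u\le2E(|S|\Sigma).$$
Thus $E\Sigma^2\le4k^2$. Also $|V|\le\sum_uq_u(k+\Sigma_u)^2/k\le(k+\Sigma)^3/k$. Therefore $E|V|^{1/2}\le k^{-1/2}(3k)^{3/2}\le6k$, which is (b).

*Step 2: a correlation inequality.* The set $R$ depends on $G$, so (5.1) does not directly control overlaps. Let $T$ be the averaging operator that resamples each coordinate independently with probability $1/2$. For nonnegative $h$ and $\ell$, we claim that
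$$E_0(h\,T\ell)\ge(E_0\sqrt h)^2(E_0\sqrt\ell)^2. \tag{5.2}$$
For one coordinate, normalize $E_0\sqrt h=E_0\sqrt\ell=1$ and put $a=\mathrm{Cov}(\sqrt h,\sqrt\ell)$. Then
$$E_0(h\ell)\ge(1+a)^2\ge1+2a,\qquad E_0h\,E_0\ell\ge1+\mathrm{Var}\sqrt h+\mathrm{Var}\sqrt\ell\ge1+2|a|.$$
Averaging these inequalities proves (5.2) for one coordinate. In general, condition on the last coordinate and its resampled version, apply the induction hypothesis to the other coordinates, and then apply the one-coordinate case.

If $E_0\ell=1$, Hölder's inequality also gives
$$(E_0\sqrt\ell)^2\ge1/E_0\ell^2. \tag{5.3}$$

*Step 3: the overlap.* Take $R_1,R_2$ independent of $(S,G)$. Put
$$O=|R_1\cap R_2|,\qquad w(A)=P(A\subset R_1),\qquad m_j=E\binom Oj=\sum_{|A|=j}w(A)^2.$$
The two backgrounds in the definition of $R_1$ are independent, so $w(A)=E\{P(A\subset R\mid S)^2\}$. Sums below run over sets with $w(A)>0$. Define
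$$\ell_A(x)=E\Big[\prod_{u\in R_1}\{1+\chi_u(x)/10\}\ \Big|\ A\subset R_1\Big],\qquad f=T\ell_\emptyset .$$
Then $\ell_A\ge0$ and $E_0\ell_A=1$. The operator $T$ replaces $10$ by $20$ in this formula. Moreover,
$$w(A)^2E_0\ell_A^2=E\{1.01^O1(A\subset R_1\cap R_2)\},\qquad E_0f^2=\sum_l400^{-l}m_l. \tag{5.4}$$

Since $\tilde Q=R\cup G$,
$$Ef(\tilde Q)=E\Big[(1+1/20)^{|R\cap R_1|}\prod_{u\in R_1\setminus R}\{1+\chi_u(G)/20\}\Big].$$
Given $S$, $R_1$ and $G\setminus S$, the set $R\subset S$ is fixed, and the bits $G_u$ with $u\in S$ are independent and fair. We may thus extend the product to all $u\in R_1$ without changing the expectation. Expand the first factor, apply (5.2) conditionally on $S$ with $h=1(A\subset R)$, and use (5.3). This gives
$$Ef(\tilde Q)=\sum_A20^{-|A|}w(A)E\{1(A\subset R)\,T\ell_A(G)\}\ge\sum_A20^{-|A|}\frac{w(A)^2}{E_0\ell_A^2}.$$
Keep only the terms with $|A|=j$. By the Cauchy–Schwarz inequality and (5.4),
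$$Ef(\tilde Q)\ge\frac{20^{-j}m_j^2}{E\{\binom Oj1.01^O\}}.$$

Choose $j$ to maximize $50^{-j}m_j$, and call the maximum $m^*$. It is finite, and $m^*\ge m_0=1$. Then $m_{j+l}\le50^lm_j$ for all $l\ge0$, so
$$E\Big\{\binom Oj1.01^O\Big\}=1.01^j\sum_l\binom{j+l}l100^{-l}m_{j+l}\le1.01^j\,2^{j+1}m_j .$$
Hence $Ef(\tilde Q)\ge40.4^{-j}m_j/2\ge m^*/2$. On the other hand, (5.1) and (5.4) give
$$Ef(\tilde Q)=E_0(\mathcal Lf)\le(8em^*/7)^{1/2}.$$
Thus $m^*\le32e/7$, and $E\,1.01^O=\sum_l100^{-l}m_l\le2m^*\le25$. ∎

**Lemma 5.2.** *Let $k\ge1$. Let $(\mu,\xi)$ be a finitely supported random pair such that $\mu\in\mathbb R^N$, $\|\mu\|^2\le k$, $\xi\in\Theta$, and $\mu$ dominates $\xi$. From two conditionally independent $\mathcal N(\mu,I_N)$ observations and external randomization, one can select $J\subset\{1,\dots,N\}$ such that*
$$E|J|^{1/2}\le Ck,\qquad E\|\xi_{J^c}\|^2\le C\rho(1)^2 .$$
*The selection rule may depend on the law of $(\mu,\xi)$.*

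**Proof.** *Step 1: one coordinate.* Let $\gamma$ be standard normal, and define $z_l$ by $P(|\gamma|\ge z_l)=2^{-l}$, with $z_0=0$. For $y\sim\mathcal N(a,1)$, put $D=\max\{l:|y|\ge z_l\}$. Then $P_a(D=l)=2^{-l-1}h_l$, where
$$h_l=e^{-a^2/2}E\{\cosh(a\gamma)\mid z_l\le|\gamma|<z_{l+1}\}$$
is nondecreasing in $l$. Put $h_{-1}=0$ and
$$P(M=l)=2^{-l}(h_l-h_{l-1}),\qquad l\ge0.$$
The convolution of this sequence with $P(\Gamma=l)=2^{-l-1}$ is the law of $D$. So $M$ has a proper distribution, and $D$ is distributed as $M+\Gamma$ with independent summands.

We need three estimates:
$$EM\le Ca^2,\qquad EM^2\le C(a^2+a^4), \tag{5.5}$$
$$a^2P_a(D<t)\le6t\quad\text{for integers }t\ge0, \tag{5.6}$$
$$P(M=1)\ge ca^2\ \text{ if }a^2\le24,\qquad P(M\ge a^2/48)\ge1/2\ \text{ if }a^2>24. \tag{5.7}$$

For (5.5), we have $EM^j\le E_aD^j-E_{a=0}D^j$ for $j=1,2$, and $D\le C(1+y^2)$. The difference is a smooth even function of $a$ that vanishes at zero, and it is $O(a^{2j})$ at infinity.

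For (5.6), let $t\ge1$ and note that $z_t^2\le2t\log2$. If $|a|\le2z_t$, then $a^2\le6t$. Otherwise $P_a(D<t)\le P(|\gamma|>|a|/2)\le4/a^2$.

For the first part of (5.7), compare the power series of $\cosh$ term by term on the first two intervals. This gives $h_1-h_0\ge ca^2e^{-a^2/2}$. For the second part, use $P(M<t)\le2P_a(D<t)$ and (5.6) with $t=\lfloor a^2/24\rfloor$.

*Step 2: the selection.* Fix an integer $L\ge\max(k,2)$. Order $\mathcal U=\{1,\dots,N\}\times\{1,\dots,L\}$ row by row. Given one Gaussian observation, form row $i$ by writing $D_i$ ones, then a zero, then independent fair bits, and keeping the first $L$ entries.

By Step 1, this row has the law of $M_i$ ones followed by fair bits. Here the $M_i$ are independent given $(\mu,\xi)$, with $a=\mu_i$. The array thus has the law of $S\cup G$, where
$$S=\{(i,l)\in\mathcal U:l\le M_i\}.$$
By (5.5), $E|S|^2\le Ck^2$. Apply Lemma 5.1, and select row $i$ if any of its entries is flagged. Let $J$ be the union of the selections from the two observations. Then $E|J|^{1/2}\le Ck$.

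For an array, let $t_i\le L$ be the length of the initial unflagged segment that row $i$ would have if it consisted of ones. This depends only on the earlier rows. If $t_i<L$ and $D_i\ge t_i$, then row $i$ is selected. Let $t_i^{(1)},t_i^{(2)}$ be the values for the two observations. Conditioning on the earlier rows, and using (5.6) and $\xi_i^2\le\mu_i^2\le L$, we get
$$E\{\xi_i^21(i\notin J)\}\le6E\min(\xi_i^2,t_i^{(1)},t_i^{(2)}).$$

For the analysis, consider also the arrays $Q=S\cup G$ and $Q'=S\cup G'$, which share the same $S$. Let $t_i,t_i'$ be their values, and put $\tau_i=\min(t_i,t_i')$. By Jensen's inequality,
$$P(\tau_i\ge l\mid\mu,\xi)\ge P(t_i\ge l\mid\mu,\xi)^2=P\{\min(t_i^{(1)},t_i^{(2)})\ge l\mid\mu,\xi\}.$$
Therefore
$$E\|\xi_{J^c}\|^2\le6\sum_iE\min(\xi_i^2,\tau_i). \tag{5.8}$$

*Step 3: the unflagged signal.* Put
$$H_i=\min(M_i,\tau_i),\qquad \mathcal G=\sigma(\mu,\xi,Q,Q'),\qquad v_i=E(H_i\mid\mathcal G).$$
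The $H_i$ are independent given $\mathcal G$, since the rows are independent given $(\mu,\xi)$ and each $\tau_i$ is $\mathcal G$-measurable. We claim that
$$E\min(v_i,\xi_i^2)\ge cE\min(\xi_i^2,\tau_i). \tag{5.9}$$
To prove this, condition on $(\mu,\xi)$ and the earlier rows. We may assume $\tau_i\ge1$.

Suppose that $\mu_i^2\le24$. With probability at least $1/4$, row $i$ begins with a one in both arrays. On that event, Bayes' formula and (5.7) give
$$v_i\ge\frac{4P(M_i=1)}{P(M_i=0)+4P(M_i=1)}\ge P(M_i=1)\ge c\xi_i^2,$$
where the probabilities are conditional on $\mu$.

Suppose that $\mu_i^2>24$, and put $u=\min(\xi_i^2,\tau_i)$. Then $\min(v_i,\xi_i^2)\ge E\{\min(M_i,u)\mid\mathcal G\}$. By (5.7), the conditional mean of the right side is at least $u/96$. This proves (5.9).

The first $H_i$ entries of row $i$ belong to $S$ and are unflagged in both arrays. Let a tilde denote an independent copy of the whole construction. Lemma 5.1(c) gives
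$$E\prod_i1.01^{\min(H_i,\tilde H_i)}\le25. \tag{5.10}$$

*Step 4: return to the Gaussian overlap.* On the nonnegative integers, consider the positive semidefinite kernels
$$K_0(h,h')=\cosh(c_0\sqrt{hh'}),\qquad K_1(h,h')=1.01^{\min(h,h')}.$$
We claim that $K_0\preceq K_1$ for a universal $c_0\in(0,1]$. For a finitely supported real sequence $(a_h)$, put $b_l=\sum_{h\ge l}a_h$ and $\omega_l=0.01\times1.01^{l-1}$. The quadratic form of $K_1$ is $b_0^2+\sum_{l\ge1}\omega_lb_l^2$. By the Cauchy–Schwarz inequality, that of $K_0$ is
$$b_0^2+\sum_{j\ge1}\frac{c_0^{2j}}{(2j)!}\Big[\sum_{l\ge1}\{l^j-(l-1)^j\}b_l\Big]^2\le b_0^2+\Big(\sum_{l\ge1}\omega_lb_l^2\Big)\sum_{l\ge1}\frac{\cosh(c_0l)-1}{\omega_l}.$$
The last sum tends to zero with $c_0$, which proves the claim.

It follows that $K_0^{\otimes N}\preceq K_1^{\otimes N}$. Apply this to the probability mass function of $(H_1,\dots,H_N)$. The function $\cosh(c_0\sqrt{hh'})$ is convex in each nonnegative argument. Conditional independence, Jensen's inequality and (5.10) therefore yield
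$$E\prod_i\cosh(c_0\sqrt{v_i\tilde v_i})\le E\prod_iK_0(H_i,\tilde H_i)\le25 .$$

Let $\zeta_i=\pm\{c_0\min(v_i,\xi_i^2)\}^{1/2}$, with independent fair signs. The vector $\zeta$ takes finitely many values, belongs to $\Theta$ by solidity, and satisfies $E\exp\langle\zeta,\tilde\zeta\rangle\le25$.

Suppose that $w=P(\|\zeta\|^2\ge x)>0$. Conditioning $\zeta$ on this event leaves an exponential moment of at most $25/w^2$. Multiplying the conditioned vector by $\{\log2/\log(25/w^2)\}^{1/2}$ reduces that moment to at most two, by Jensen's inequality. The definition of $\rho$ now gives $x\log2\le\rho(1)^2\log(25/w^2)$, that is,
$$P(\|\zeta\|^2\ge x)\le5\cdot2^{-x/\{2\rho(1)^2\}} .$$
Hence $E\|\zeta\|^2\le15\rho(1)^2$. Together with (5.8) and (5.9), this proves the lemma. ∎

**Proof of Lemma 3.2.** Rescale so that $\eta=1$, and write $\rho=\rho(1)$. We may assume that the alternative is nonempty. Then $\Theta$ has an element of norm greater than $\rho$, so $\rho\ge1$ by (2.3).

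We use the minimax theorem for tests between dominated families (Le Cam (1986), Section 16.4). It states that the least possible sum of the two maximal errors equals the supremum, over pairs of finitely supported priors, of the least sum of the two average errors.

Fix such a pair of priors. Attach $\xi=0$ to each null point. To each alternative point attach a dominated $\xi\in\Theta$ with $\|\xi\|\ge d$. Let $(\mu,\xi)$ follow the equal mixture of the two priors.

By adding independent Gaussian noise, split the observation into three independent $\mathcal N(\mu,3I_N)$ observations. Put $a=\rho/(3d)$. By rescaling and adding further noise, turn the first two into $\mathcal N(\sqrt a\mu,I_N)$ observations. Lemma 5.2, applied to $(\sqrt a\mu,\sqrt a\xi)$ with $k=K^2\rho d$, selects $J$ with
$$E|J|^{1/2}\le CK^2\rho d,\qquad E\|\xi_{J^c}\|^2\le C\rho d .$$

Let $y$ be the third observation, and put $\hat S=\sum_{i\in J}(y_i^2-3)$. Given $\mu$ and $J$, it has mean $\|\mu_J\|^2$ and variance $18|J|+12\|\mu_J\|^2$. Thus
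$$E\big|\hat S-\|\mu_J\|^2\big|\le CK^2\rho d.$$
Under the null, $\|\mu_J\|^2\le d^2/4$. Under the alternative, $\|\mu_J\|^2\ge d^2-\|\xi_{J^c}\|^2$. Reject when $\hat S>d^2/2$. By Markov's inequality, the sum of the two average errors is at most $CK^2\rho/d$. Integrating out the external randomization gives a test with values in $[0,1]$. ∎

**Proof of Lemma 3.3.** Rescale so that $\eta=1$. Put $w_i=W_i/\lambda$ and $\Omega=\lambda Ew_1w_1'$, so that $\Omega\preceq I_N/4$. Parseval's identity for the Hermite expansion of $\varphi(\mu+\cdot)$ reads
$$\sum_{l\ge0}\frac{\|\nabla^lg(\mu)\|^2}{l!}=E^1_\mu\varphi^2, \tag{5.11}$$
where tensors carry the Hilbert–Schmidt norm. In particular, $\|\nabla^lg(0)\|\le\sqrt{l!}$.

Write $U=\sum_{A\subset\{1,\dots,\nu\}}U_A$, where $U_A=\nabla^{|A|}g(0)[(w_i)_{i\in A}]$. By independence, $EU_A^2\le|A|!\,(\sigma/\lambda)^{2|A|}$. Classify ordered pairs $(A,B)$ by
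$$l=|A\cap B|,\qquad a=|A\setminus B|,\qquad b=|B\setminus A|.$$
The expected number of pairs of this type is $\lambda^{l+a+b}/(l!\,a!\,b!)$. Since $(l+a)!\le2^{l+a}l!\,a!$,
$$E\sum_{A,B}|U_AU_B|\le\sum_l\Big(\frac{2\sigma^2}\lambda\Big)^l\Big\{\sum_a\frac{(\sqrt2\sigma)^a}{\sqrt{a!}}\Big\}^2<\infty .$$
We may therefore take expectations term by term. Summing the Taylor series of $\nabla^lg$ gives
$$\begin{aligned}EU^2&=\sum_{l,a,b}\frac{\big\langle\nabla^{l+a}g(0)[\mu^{\otimes a}],\ \Omega^{\otimes l}\nabla^{l+b}g(0)[\mu^{\otimes b}]\big\rangle}{l!\,a!\,b!}\\&=\sum_l\frac{\langle\nabla^lg(\mu),\Omega^{\otimes l}\nabla^lg(\mu)\rangle}{l!}.\end{aligned}$$
By (5.11), this is at most $E^1_\mu\varphi^2$. The probability bounds follow from Markov's inequality, from $\varphi^2\le\varphi$, and from $U(1-\varphi)=1-U(\varphi)$. ∎

**Proof of Theorem 3.1.** Condition on $\hat\theta$, and put $\Delta=\|\hat\theta-\theta\|$. Consider one block, extended by fictitious i.i.d. observations when $\nu>m$. By Markov's inequality, that event has probability at most $1/8$.

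The vectors $W_i$ satisfy the assumptions of Lemma 3.3, and their mean $\mu$ has $\|\mu\|\le\Delta$. Hence the null hypothesis of $\varphi_j$ holds whenever $d_j\ge2\Delta$.

If $\kappa\Delta/8<d_0$, the block radius is at least $Kd_0>\Delta$. Otherwise choose $j^*$ with
$$d_{j^*}\le\kappa\Delta/8<2d_{j^*}.$$
By (2.1), $d_{j^*}\le\sigma$. Also $\|\mu\|\le\Delta\le Kd_{j^*}$. By Lemma 3.1 and truncation, $\mu$ dominates an element of $\Theta$ of norm at least $\kappa\Delta/4-B_N\ge d_{j^*}$. So $\mu\in\mathcal A_N(d_{j^*},K)$.

By Lemmas 3.2 and 3.3, the probability that any of these tests gives the wrong answer is at most
$$4\sum_{j\ge0}C_1K^2\rho(\eta)/d_j=1/8 .$$
Thus, with probability at least $3/4$, the block radius lies between $\Delta$ and $K\max(d_0,2\Delta)$. The blocks are independent. By Hoeffding's inequality, their median lies in the same interval with probability at least $1-e^{-b/8}\ge1-\alpha$.

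Finally, $m\ge n/(2b)$ gives $\eta\le8\sigma\sqrt{b/n}$. Hence $\rho(\eta)\le8\sqrt b\,\rho_n$ by (2.3), and (3.3) follows. ∎

**Proof of Theorem 3.2.** Part (a) follows from Theorem 3.1 and (2.3). The claim about estimation in (b) is a union bound.

For the remaining claim we use the following standard argument. Let $P_0$ have parameter zero. Let $\bar P$ be a mixture of sample laws whose parameters have norm greater than $d$, and suppose that
$$E_{P_0}(d\bar P/dP_0)^2\le2. \tag{5.12}$$
Let $\mathcal E$ be the event that the region misses zero or has diameter greater than $d$. The assumed properties give $P_0(\mathcal E)\le2\alpha$ and $\bar P(\mathcal E)\ge1-\alpha$. The Cauchy–Schwarz inequality then gives $1-\alpha\le2\sqrt\alpha$, which is false for $\alpha\le0.1$.

Take $F=F_0$ and $Y\in\{-s,s\}$, with $P(Y=s\mid X)=\{1+r_\theta(X)/s\}/2$. These laws satisfy (2.2). Relative to $\theta=0$, the sample likelihood ratios at $\xi$ and $\xi'$ have inner product
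$$(1+\langle\xi,\xi'\rangle/s^2)^n\le\exp(n\langle\xi,\xi'\rangle/s^2).$$
If $d<\rho(s/\sqrt n)$, the definition of $\rho$ supplies a mixture satisfying (5.12), a contradiction. ∎

**Proof of Proposition 2.1.** Put $M=4^n$, $D=\lceil n^{3/2}\rceil$ and $\omega=3\sqrt{n/D}$. Let $F_0$ be uniform on the points
$$x=(x_0,x_1,\dots,x_M)\in\{1,\dots,D\}\times\{-1,1\}^M.$$
There are functions $u_1,\dots,u_M$ of $x_0$, with values $\pm1$, such that $|\langle u_j,u_l\rangle|\le\omega$ in $L_2(F_0)$ for $j\ne l$. Indeed, by Hoeffding's inequality, random signs fail with probability at most $16^ne^{-9n/2}<1$. Let $\mathcal R$ be the convex hull of the functions $\pm r_j$, where
$$r_j=x_j/2+u_j/4 .$$

(a) Write $h=r-\hat r=\sum_ja_jr_j$ with $\sum_j|a_j|\le2$. Let $\Pi$ be the projection onto functions of $x_0$. Then
$$\|h\|^2=\|a\|^2/4+\|\Pi h\|^2,\qquad16\|\Pi h\|^2\ge\|a\|^2-4\omega .$$
Hence $\|\Pi h\|^2\le\|h\|^2\le5\|\Pi h\|^2+\omega$.

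The vector $W=\sqrt D\{Y-\hat r(X)\}e_{X_0}\in\mathbb R^D$ satisfies $\|EW\|=\|\Pi h\|$ and $EWW'\preceq4I_D$. The average $\hat S$ of $\langle W_i,W_l\rangle$ over $i\ne l$ has mean $\|\Pi h\|^2$. Its variance is at most
$$\frac{16\|\Pi h\|^2}n+\frac{32D}{n(n-1)}\le Cn^{-1/2}.$$
By Chebyshev's inequality, $\hat R^2=5\max(\hat S,0)+C'_\alpha n^{-1/4}$ has the required property.

(b) Under the $j$th law, let $X$ have density $1-u_jx_j/2$ relative to $F_0$, and let $Y=\pm1$ have conditional mean $r_j$. Under the null law, let $X\sim F_0$ and let $Y$ be an independent fair sign. The likelihood ratio for one observation is
$$(1-u_jx_j/2)(1+yr_j)=1+x_j(3y/8-u_j/2).$$
Under the null law, two such ratios have inner product one for distinct indices, and less than two for equal indices. The uniform mixture of the $M$ sample laws thus has second moment at most $1+2^n/M\le2$. Since $\|r_j\|>1/2$, the argument at (5.12) applies. ∎

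**Proof of Proposition 4.1.** For distinct $t,u\in\mathcal T$, put $d=\|t-u\|$ and form blocks of size $m=\lceil144\sigma^2/(\kappa d)^2\rceil$. Say that $t$ *beats* $u$ if more than half of the block averages of
$$\langle\psi(Z,t)+\psi(Z,u),t-u\rangle$$
are positive. Two points cannot beat each other.

Suppose that $\|\theta-t\|\le\kappa d/6$. By (C1), the displayed variable has mean at least
$$\|\theta-u\|(\kappa\|\theta-u\|-\kappa d/6)-\kappa d^2/6\ge\kappa d^2/3 .$$
By (C2), its variance is at most $4\sigma^2d^2$. Each block average is therefore positive with probability at least $3/4$. By (2.1), $\kappa d\le2\sigma$, so $m\le148\sigma^2/(\kappa d)^2$. Hoeffding's inequality gives
$$P(t\text{ does not beat }u)\le e^{-\lfloor n/m\rfloor/8}\le2\exp\{-n\kappa^2d^2/(1200\sigma^2)\}.$$

Define $e(u)$ by $e(u)^2=1200\sigma^2\log\{2/(\alpha\pi(u))\}/(n\kappa^2)$. Let $D(t)$ be the maximum of $e(t)$ and of all distances $\|t-u\|$ for which $\|t-u\|\ge e(u)$ and $t$ does not beat $u$. Let $\hat\theta$ minimize $D$.

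Fix $t\in\mathcal T$. A union bound over $u$ shows that, with probability at least $1-\alpha$,
$$D(t)\le\max\{e(t),\,6\|\theta-t\|/\kappa\}.$$
Moreover, $\|\hat\theta-t\|\le D(t)$. Otherwise this distance would exceed both $D(t)$ and $D(\hat\theta)$, hence both $e(t)$ and $e(\hat\theta)$, and each of the two points would have to beat the other. The triangle inequality and the best choice of $t$ complete the proof. ∎

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528-551.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

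Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16**, 1-36.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225-234.

Cai, T. and Low, M. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930-2956.

Cai, T. and Low, M. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202-228.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923-958.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, New York.

Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* **150**, 663-690.

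Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**, 333-358.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001-1008.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* **23**, 1062-1097.

Mukherjee, R. and Sen, S. (2018). Optimal adaptive inference in random design binary regression. *Bernoulli* **24**, 699-739.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* **41**, 2852-2876.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421. IMS, Beachwood.

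Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229-253.

Zhu, L.-X., Lin, L. and Chen, Q. (2010). Adaptive global confidence band for nonparametric regression: an empirical likelihood method. *Statist. Sinica* **20**, 1771-1787.
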